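# Near-minimax benign overfitting of deep nets on bounded Sobolev balls: An every-design viewpoint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep networks are said to adapt to the intrinsic complexity of the data. We prove a form of this statement that needs no notion of dimension. Consider regression with Gaussian noise on $[0,1]^d$, $d\ge2$, over the continuous functions bounded by one in a ball of $\mathcal W^{k,p}$, with $k$ an integer or $p=\infty$. We fit a fully connected ReLU network by penalised least squares and add spikes, so that it interpolates whenever the inputs are distinct. For every input distribution, its risk is at most $C\log^4n$ times the minimax risk for that distribution, with $C$ independent of the distribution. We then compute the minimax exponent when the distribution has a differentiable $L^q$-spectrum and positive dimension. Among regular distributions, a lower intrinsic dimension helps if $kp>d$, leaves the exponent unchanged if $kp=d$, and hurts if $kp<d$.

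## 1 Introduction

Caron and Chrétien [2021] study interpolation through narrow bumps added to a Sobolev map. Their bound improves as the intrinsic dimension $\nu$ decreases, and they conclude that deep networks adapt to the data. Their theorem asserts that a good network exists, and measures its error against Lebesgue measure. It does not say what can be learned from the sample.

We take their conclusion literally. *Is there one interpolating network estimator which, for each input distribution, learns Sobolev maps almost as well as the best method designed for that distribution? And does a small intrinsic dimension make this task easier?* The first answer is yes. The second depends on the sign of $kp-d$.

We begin with the model and with earlier work.

### 1.1 Statistical setup

#### 1.1.1 The observation model

Let $\mathcal D=[0,1]^d$ with $d\ge2$. The *design* $\mu$ is an arbitrary Borel probability measure on $\mathcal D$. We observe
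$$Y_i=f^*(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where the $X_i\sim\mu$ and the $\varepsilon_i\sim N(0,K^2)$ are all independent and $K>0$. The target belongs to
$$\mathcal F=\{f\in C(\mathcal D):\ |f|\le1,\ \|f\|_{\mathcal W^{k,p}(\mathcal D)}\le B\},\qquad B\ge1.$$
Throughout, either $k$ is a positive integer and $1\le p\le\infty$, or $k>0$ is not an integer, $p=\infty$ and $\mathcal W^{k,\infty}$ is the Hölder space. We set $\gamma=k-d/p$.

#### 1.1.2 Empirical and minimax risks

Write $\hat R_n(g)=\frac1n\sum_i(Y_i-g(X_i))^2$, and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. Our benchmark is
$$M_n(\mu)=\inf_{\tilde f}\sup_{f^*\in\mathcal F}\mathbb E\|\tilde f-f^*\|_\mu^2 .$$
The estimators $\tilde f$ may depend on $\mu,k,p,B$, and need not interpolate.

Let $\psi(x)=\exp(1-1/(1-\|x\|_2^2))$ on the open unit ball and $\psi=0$ elsewhere, and put $\psi_\sigma=\psi(\cdot/\sigma)$. The Sobolev norm of $\psi_\sigma$ is of order $\sigma^{-\gamma}$ as $\sigma\to0$. It tends to zero exactly when $kp<d$. In that regime $\mathcal F$ fits arbitrary labels in $[-1,1]$ at distinct inputs, so uniform convergence over $\mathcal F$ is unavailable.

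### 1.2 Generalisation of deep networks

Rates for deep networks on Hölder classes are known in terms of manifold dimension (Chen et al. [2019]), Minkowski dimension (Nakada and Imaizumi [2020], Nagler and Langer [2026]) and weaker notions (Zhang et al. [2023], Chakraborty and Bartlett [2024]). The matching lower bounds concern regular or least favourable designs. Binev et al. [2005] and Liu et al. [2024] give upper bounds over approximation classes defined through $\mu$. For Hilbert ellipsoids, Pathak et al. [2024] determine the minimax risk under general designs. We know of no estimator previously shown to be nearly minimax for each individual design over the whole range of $k$ and $p$.

Interpolants of nearly minimal Sobolev norm can be inconsistent (Karhadkar et al. [2026]). On the other hand, spikes make interpolation harmless under conditions on the design (Mücke and Steinwart [2019], Chhor et al. [2022], Haas et al. [2023]). We use spikes at the minimal separation of the sample, the scale chosen by Caron and Chrétien, and need no such condition.

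### 1.3 Intrinsic dimension of the data

Let $\mathcal Q_j$ be the set of closed dyadic subcubes of $\mathcal D$ of side $2^{-j}$. The following assumption is used only to compute exponents. Theorem 1 does not need it.

**Assumption 1.** *There is a differentiable function $\tau$ on $(0,\infty)$, with $\nu:=\tau'(1)>0$, such that for each $q>0$*
$$\sum_{Q\in\mathcal Q_j}\mu(Q)^q=2^{-j\tau(q)+o(j)}.$$

The $L^q$-spectrum $\tau$ is concave and nondecreasing, and $\tau(1)=0$. The number $\nu$ is the local dimension, or Hölder exponent, at $\mu$-almost every point (Ngai [1997]).

We call $\mu$ *$\nu$-regular* if balls of radius $r\le1$ centred on its support have mass comparable to $r^\nu$. Then $\tau(q)=\nu(q-1)$. A dyadic cascade with weights $\pi_i$ has $\tau(q)=-\log_2\sum_i\pi_i^q$, which is strictly concave unless the nonzero weights are equal.

## 2 Main results

### 2.1 A general bound for every design

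#### 2.1.1 Deep networks

Let $\varrho(t)=\max(t,0)$, and let $|x|$ denote the maximum norm. Fix an upper bound $\bar k$ on the smoothness, and sufficiently large constants $L_0,\kappa$ depending only on $d,\bar k,K$.

Let $\mathcal G_w$ be the class of fully connected ReLU networks with $\lceil L_0\log n\rceil$ hidden layers of width $w$, with output clipped to $[-1,1]$. The weights are unrestricted. Choose $\hat g$ measurably so as to minimise, up to $1/n$,
$$\hat R_n(g)+\kappa\,\frac{w^2\log^4n}{n}\qquad\text{over }1\le w\le n,\ g\in\mathcal G_w .$$
With $\sigma=\frac12\min_{i\ne j}|X_i-X_j|$, set
$$\hat f(x)=\hat g(x)+\sum_{i=1}^n\big(Y_i-\hat g(X_i)\big)\,\varrho\big(1-|x-X_i|/\sigma\big),\tag{1}$$
omitting the sum if $\sigma=0$. This is a ReLU network with $O(\log n)$ layers and $O(n\log n)$ neurons. It has zero training error whenever the inputs are distinct, hence almost surely if $\mu$ has no atoms.

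#### 2.1.2 Main result

**Theorem 1.** *Let $k\le\bar k$. There is $C=C(d,\bar k,k,p,K)$ such that, for every design $\mu$, every $B\ge1$, every $n\ge3$ and every integer $1\le n'\le n$,*
$$\sup_{f^*\in\mathcal F}\mathbb E\|\hat f-f^*\|_\mu^2\le C\Big(1+\frac{n'\log^4n}{n}\Big)M_{n'}(\mu).$$
*In particular, this risk is at most $2C\log^4n\cdot M_n(\mu)$.*

Taking $n'$ of order $n/\log^4n$ shows that $\hat f$ is uniformly consistent on $\mathcal F$ whenever any estimator is. It also shows that knowing $\mu$, for instance from unlimited unlabelled data, saves at most a polylogarithmic factor in the number of labels, up to a constant factor in the risk.

### 2.2 Application to intrinsic dimension

**Theorem 2.** *Let Assumption 1 hold and fix $B$. Then $M_n(\mu)=n^{-\beta+o(1)}$ with $\beta=1-1/\Lambda$, where $\Lambda$ is given as follows.*

*(i) If $kp\ge d$, then $\Lambda=1/q_0+2/p$, where $q_0\in(0,1]$ is the root of $\tau(q)+2\gamma q=0$.*

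*(ii) If $\lambda:=d-kp>0$, then $\Lambda=\sup_{q\ge1}\Gamma(q)$, where*
$$\Gamma(q)=\frac1q+\min\Big\{\frac2p,\ \frac{\tau(q)}{\lambda q}\Big\}.$$

By Theorem 1, $\hat f$ attains this exponent when $k\le\bar k$. If $kp=d$, then $\beta=2/(p+2)$ for all designs satisfying Assumption 1.

**Corollary 1.** *Let $0<\nu\le d$ and $s=k-(d-\nu)/p$.*

*(a) Let $\mu$ be $\nu$-regular. If $s\le0$, then $\inf_nM_n(\mu)>0$. If $s>0$, then*
$$\beta=\min\Big\{\frac{2s}{2s+\nu},\ \frac{sp}{\nu}\Big\}.\tag{2}$$
*This exponent is strictly decreasing in $\nu$ if $kp>d$, and strictly increasing in $\nu$ if $kp<d$.*

*(b) If Assumption 1 holds with $\tau$ strictly concave, $s>0$ and $kp\neq d$, then $\beta$ is strictly smaller than (2).*

So, in the regime where narrow bumps have small norm, concentrating the data on a smaller regular set makes learning harder. For $d=784$, $p=2$ and a $20$-regular design, no estimator is uniformly consistent unless $k>382$. Part (b) shows that the Hölder exponent alone does not determine the rate.

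Parts of these formulas have antecedents. The number $s$ is the trace smoothness of Jonsson and Wallin [1984], which predicts the first term of (2). The second term has an analogue in density estimation (Goldenshluger and Lepski [2014]). Equations like that for $q_0$ govern eigenvalues and Kolmogorov widths (Naimark and Solomyak [1995], Kesseböhmer and Niemann [2022]).

## 3 Proofs

Theorem 1 rests on an alternative. Either $f^*$ is nearly polynomial on each of a few annuli covering $\mathcal D$, and a small network approximates it. Or many disjoint perturbations can be cut out of $f^*$, and the minimax risk is large.

Adaptive piecewise polynomials go back to Birman and Solomyak [1967]. Annuli are used to pass over empty scales by Cohen et al. [1999] and Grigor'yan et al. [2004]. Our count of scales is in the spirit of Callahan and Kosaraju [1995].

In Sections 3.1–3.5, constants $c,C$ never depend on $\mu,n,B$ or the target. Let $[f]$ denote $\|\nabla^kf\|_{L^p(\mathbb R^d)}$, or the top-order Hölder seminorm if $k$ is not an integer. We use two standard facts.

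- Every $f\in\mathcal F$ has a continuous extension to $\mathbb R^d$ with $|f|\le C$ and $[f]\le CB$.
- If $\phi$ is continuous, $|\phi|\le C$ and $[\phi]\le CB$, then $c\phi|_{\mathcal D}\in\mathcal F$.

### 3.1 Covering by annuli

An *annulus* is a set $A=A(z;r,R)=\{x:r\le|x-z|\le R\}$ with $0\le r<R$. Cubes are the case $r=0$. The *double* of $A$ is $2A=A(z;r/2,2R)$. It is connected because $d\ge2$.

**Lemma 1.** *Let $\mathcal H$ be a family of annuli whose outer radii are bounded away from zero. Suppose that every subfamily with pairwise disjoint doubles has at most $N$ members.*

*(a) Every bounded set $E$ is covered by at most $C(N+1)$ annuli outside $\mathcal H$.*

*(b) For some $m\le C\sqrt{N+1}$, the cube $\mathcal D$ is covered by annuli $U_1,\dots,U_m$, and each $U_a$ is covered by annuli $A_{a1},\dots,A_{am}$ outside $\mathcal H$.*

*Proof of (a).* Let $\rho_0$ be a power of two smaller than all outer radii in $\mathcal H$. For $R=2\rho_0,4\rho_0,\dots$ in turn, select members of $\mathcal H$ of outer radius $R$ whose doubles miss all doubles selected so far, until none is left. This gives at most $N$ annuli $A_i=A(z_i;r_i,R_i)$. Let $S$ consist of one point of $E$ and all the points $z_i$ and $z_i+R_ie_1$.

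Call $A=A(z;r,R)$ *clear* if $R$ is a power of two and $A(z;r/16,16R)$ misses $S$. We claim that a clear annulus is not in $\mathcal H$. Otherwise, by the selection rule, $2A$ meets some $2A_i$ with $R_i\le R$. Both marked points of $A_i$ are then within $5R$ of $z$, hence at distance less than $r/16$ from $z$. Thus $R_i<r/8$ and $2A_i\subset\{|x-z|<5r/16\}$. This set misses $2A$, a contradiction.

For $\rho\in2^{\mathbb Z}$ choose maximal $\rho$-separated subsets $S_\rho\subset S$, with $S_{2\rho}\subset S_\rho$. Consider the pairs $(x,\rho)$ with $x\in S_\rho$ and $\rho_0\le\rho\le\operatorname{diam}E$. Call such a pair *active* if $A(x;\rho,4\rho)$ is not clear.

If $(x,\rho)$ is active, some point of $S$ is at distance between $\rho/16$ and $64\rho$ from $x$. So $S_{\rho/32}$ contains $x$ and another point at distance less than $128\rho$ from $x$. One of these two lies outside $S_{128\rho}$, and we charge the pair to it. A point belongs to $S_{\rho/32}\setminus S_{128\rho}$ for at most 12 values of $\rho$. For each value it is charged at most $C$ times, since $S_\rho$ is separated. Hence there are at most $C\,\#S$ active pairs.

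Now take the following annuli.

1. The cubes of radius $\rho_0$ centred on $S$. They are too small to be in $\mathcal H$.
2. For each active $(x,\rho)$, at most $C$ cubes of radius $\rho/32$ that cover $\{y:|y-x|\le3\rho,\ \operatorname{dist}(y,S)\ge\rho\}$ and are centred in this set. They are clear.
3. For each $x\in S$ and each maximal run $\rho_1,2\rho_1,\dots,\rho_2$ of inactive scales, the annulus $A(x;\rho_1,4\rho_2)$. It is clear.

The number of runs is at most $\#S$ plus the number of active pairs. So we have taken at most $C(N+1)$ annuli.

Let $y\in E$. If $\operatorname{dist}(y,S)<\rho_0$, the first family covers $y$. Otherwise choose $\rho$ with $\rho\le\operatorname{dist}(y,S)<2\rho$, and $x\in S_\rho$ with $|y-x|<3\rho$. The second family covers $y$ if $(x,\rho)$ is active, and the third does if it is not.

*Proof of (b).* For an annulus $U$, let $N_U$ be the largest number of members of $\mathcal H$ with disjoint doubles contained in $2U$. We first cover $U$ by $C(N_U+1)$ annuli outside $\mathcal H$.

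Say that $A$ *escapes* if $A\cap U\ne\emptyset$ and $2A\not\subset2U$. By connectedness, $2A$ then meets a boundary component of $U$, of radius $\rho>0$ say, and has diameter at least $\rho/2$. Moreover, $2A$ is a union of boxes whose sides are all at least a quarter of its diameter. It therefore occupies volume at least $c\rho^d$ within distance $2\rho$ of the centre of $U$. So at most $C$ escaping annuli have disjoint doubles, and their outer radii are bounded away from zero.

Apply (a) to $E=U$ and to the family formed by all escaping annuli and the members of $\mathcal H$ with $2A\subset2U$. Discard the covering annuli that miss $U$. None of the remaining ones is in $\mathcal H$, as required.

Finally, apply (a) to $E=\mathcal D$ and the family $\{U:N_U>\sqrt N\}$. Its outer radii are bounded away from zero, and at most $\sqrt N$ of its members have disjoint doubles. We obtain $C(\sqrt N+1)$ annuli $U_a$ with $N_{U_a}\le\sqrt N$, and cover each of them as above. ∎

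### 3.2 Cutting perturbations out of the target

**Lemma 2.** *Let $\phi_1,\dots,\phi_N$ be continuous, with disjoint supports and $\|\phi_i\|_\mu^2\ge\delta$. Suppose that every $\phi=\sum_i\omega_i\phi_i$ with $|\omega_i|\le1$ satisfies $|\phi|\le C$ and $[\phi]\le CB$. Then $M_n(\mu)\ge cN\min(\delta,1/n)$.*

*Proof.* Scale each $\phi_i$ down to squared norm $c\min(\delta,1/n)$. For small $c$, all sums with coefficients in $\{0,1\}$ belong to $\mathcal F$. Two sums differing in one coefficient give sample laws with Kullback–Leibler divergence $n\|\phi_i\|_\mu^2/(2K^2)\le1/2$. The loss is at least the sum of the losses on the supports, so Assouad's lemma (Tsybakov [2009, Theorem 2.12]) applies. ∎

Taking $N=1$ and $\phi_1=1$ gives $M_n(\mu)\ge c/n$. The zero estimator gives $M_n(\mu)\le1$.

Let $\Pi$ be the space of polynomials of degree less than $k$, and $J=\dim\Pi$. Fix $f\in\mathcal F$, extended to $\mathbb R^d$, and an integer $n'\ge1$. Call $A=A(z;r,R)$ *light* if some $P\in\Pi$ satisfies
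$$\sup_{|x-z|\le R}|P(x)|\le C_1\quad\text{and}\quad\int_A(f-P)^2\,d\mu\le\frac1{n'}.\tag{3}$$
Otherwise call it *heavy*. The constant $C_1\ge1$ is fixed in the next proof. By uniform continuity of $f$ on $\mathcal D$, all sufficiently small annuli are light.

**Lemma 3.** *If $N$ heavy annuli have disjoint doubles, then $N+1\le Cn'M_{n'}(\mu)$.*

*Proof.* **Localisation.** Let $\chi$ be smooth, equal to one on $\{|x|\le1\}$ and compactly supported in $\{|x|<2\}$. Let $P_{z,\rho}$ be the orthogonal projection of $f$ onto $\Pi$ for Lebesgue measure on the shell $A(z;\rho,2\rho)$. Put
$$h_{z,\rho}=\chi\big((\cdot-z)/\rho\big)\,(f-P_{z,\rho}).$$
By scaling and equivalence of norms on $\Pi$, we have $|P_{z,\rho}|\le C_0$ on $\{|x-z|\le2\rho\}$, with $C_0\ge1$. Set $C_1=(2J+1)C_0$.

For integer $k$, the Poincaré inequality on the connected shell gives $\|\nabla^j(f-P_{z,\rho})\|_p\le C\rho^{k-j}\|\nabla^kf\|_p$ there, for $j\le k$. By Leibniz's rule,
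$$\|\nabla^kh_{z,\rho}\|_{L^p(A(z;\rho,2\rho))}\le C\|\nabla^kf\|_{L^p(A(z;\rho,2\rho))}.\tag{4}$$
For non-integer $k$, comparing $P_{z,\rho}$ with the Taylor polynomial at $z$ gives $[h_{z,\rho}]\le CB$.

For $A=A(z;r,R)$ with $r>0$, put $g_A=h_{z,R}-h_{z,r/2}$. This function has three properties.

- It vanishes outside the cube $Q_A=\{|x-z|\le2R\}$.
- It equals $f-P_{z,R}$ on $A$.
- On the hole $H_A=\{|x-z|<r/2\}$, it is a polynomial of $\Pi$ bounded by $2C_0$.

For integer $k$, it follows from (4) that $[g_A]\le C\|\nabla^kf\|_{L^p(2A)}$.

**Nesting.** For two of our $N$ annuli, the cubes $Q_A$ and $Q_{A'}$ have disjoint boundaries. So either the cubes are disjoint, or one lies in the hole of the other annulus. Inclusion thus arranges the annuli in a forest. Let $\ell$ be its number of leaves.

A *chain* is a descending path $A_0,\dots,A_J$ in which every vertex has exactly one child. There are at most $\ell$ branching vertices, and the vertices with one child form at most $2\ell$ maximal paths. Cutting these paths into chains gives $\ell'$ vertex-disjoint chains with
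$$N\le2\ell+(J+1)(\ell'+2\ell).$$
Hence $\max(\ell,\ell')\ge N/(3J+5)$.

**Perturbations.** To a leaf $A=A(z;r,R)$ attach $\phi=h_{z,R}$, which is supported in $E_\phi=Q_A$. Since $A$ is heavy, $\|\phi\|_\mu^2>1/n'$. The sets $E_\phi$ of different leaves are disjoint.

For a chain, the restrictions of $g_{A_0},\dots,g_{A_J}$ to $H_{A_J}$ are $J+1$ elements of $\Pi$. So some combination
$$\phi=\sum_{i=0}^Jb_ig_{A_i},\qquad\max_i|b_i|=1,$$
vanishes on $H_{A_J}$. It is supported in $E_\phi=Q_{A_0}\setminus H_{A_J}$. The sets $E_\phi$ of different chains are disjoint, because chains do not branch.

Choose $i$ with $|b_i|=1$. On $A_i$, the terms of larger index vanish. The terms of smaller index are polynomials bounded by $2C_0$ on $Q_{A_i}$. Thus $\phi=\pm(f-P)$ on $A_i$, with $P\in\Pi$ and $|P|\le C_1$ on $Q_{A_i}$. Again $\|\phi\|_\mu^2>1/n'$.

Keep the larger of the two families. Each member satisfies $|\phi|\le C$. For integer $k$ it satisfies $[\phi]\le C\|\nabla^kf\|_{L^p(E_\phi)}$. By disjointness, every combination with coefficients in $[-1,1]$ then has seminorm at most $CB$. The same holds for non-integer $k$, since each member has seminorm at most $CB$ and at most two members contribute to any difference quotient. Lemma 2 and the bound $M_{n'}(\mu)\ge c/n'$ finish the proof. ∎

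### 3.3 Approximation by a fully connected network

Two-stage table look-ups of the following kind appear, for regular grids, in Kohler and Langer [2021].

**Lemma 4.** *Let $n'\le n$. Suppose that $\mathcal D$ has a cover as in Lemma 1(b) in which every $A_{ab}$ is light. Then some $g\in\mathcal G_w$ with $w\le Cm$ satisfies $\|g-f\|_\mu^2\le Cm^2/n'$.*

*Proof.* For fixed $x$, fixed $y\in\mathbb R$ and $v\in\{0,1\}$, the following identities hold for all large $T$:
$$\mathbf 1_{A(z;r,R)}(x)=\varrho\big(1-T\varrho(|x-z|-R)-T\varrho(r-|x-z|)\big),$$
$$vy=\varrho(y-T(1-v))-\varrho(-y-T(1-v)).$$
Given bits $u_a$, the bits $\varrho(u_a-\sum_{a'<a}u_{a'})$ mark the first nonzero one. The maximum norm is computed by a network of bounded size. So a network of bounded depth and width $Cm$ can carry out the following steps.

1. Compute bits $v_a$ marking the first $U_a$ that contains $x$, and the vectors $v_ax$.
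2. For the marked $a$ and every $b$, compute $\xi_b=(x-z_{ab})/R_{ab}$, the ratio $r_{ab}/R_{ab}$, and the coefficients of the polynomial $P_{ab}$ from (3) in the variable $\xi_b$. All of these are linear functions of $(v_a,v_ax)_{a\le m}$.
3. Mark the first $b$ with $r_{ab}/R_{ab}\le|\xi_b|\le1$, and keep only its $\xi_b$ and its coefficients.

The retained point lies in $[-1,1]^d$, and the retained coefficients are bounded by a constant, by (3). The sawtooth network of Yarotsky [2017] multiplies bounded numbers to accuracy $\eta$, with bounded width and depth $O(\log(1/\eta))$. After normalising the coefficients, it evaluates the polynomial to accuracy $C/n$ within the allowed depth. Pad the network with identity layers and clip its output.

For each $x\in\mathcal D$, the three steps are exact once $T$ is large. Since the output is bounded, Fatou's lemma gives
$$\limsup_{T\to\infty}\|g-f\|_\mu^2\le2\sum_{a,b}\int_{A_{ab}}(f-P_{ab})^2d\mu+\frac C{n^2}\le\frac{Cm^2}{n'}.\qquad∎$$

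### 3.4 Model selection

The next lemma is standard. We include its proof for completeness.

**Lemma 5.** *Let $\mathcal G'_m$, $m\ge1$, be classes of $[-1,1]$-valued functions. Suppose that, on any $2n$ points, $\mathcal G'_m$ has a $1/n$-net in maximum norm of size at most $e^{H_m}$, where $H_m\ge m$. Let $(\hat m,\hat g)$ minimise $\hat R_n(g)+\kappa'H_m/n$ up to $1/n$, where $\kappa'$ is a constant that is large in terms of $K$. Then*
$$\mathbb E\|\hat g-f^*\|_\mu^2\le C\inf_{m,\ g\in\mathcal G'_m}\big(\|g-f^*\|_\mu^2+H_m/n\big).$$

*Proof.* Let $(X_i')$ be an independent copy of the inputs. For $h=g-f^*$, put $v_i=h(X_i)^2$, $u_i=h(X_i')^2$ and
$$Z_h=\sum_i\big(4\varepsilon_ih(X_i)-v_i\big),\qquad Z'_h=\sum_i(u_i-3v_i).$$
Given the inputs, $\mathbb Ee^{tZ_h}\le1$ for $t=1/(8K^2)$. Given the unordered pairs $\{X_i,X'_i\}$, and since $u_i,v_i\in[0,4]$,
$$\mathbb Ee^{Z'_h/8}=\prod_i\cosh\big((u_i-v_i)/4\big)\,e^{-(u_i+v_i)/8}\le1.$$
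A union bound over the nets and over $m$ gives $\mathbb E\sup_{m,g}(Z_h-CH_m)\le C$, and the same for $Z'_h$.

Write $\hat h=\hat g-f^*$. Comparing $\hat g$ with any $g\in\mathcal G'_m$ and using the bound on $Z_h$, we get
$$\mathbb E\Big[\tfrac12\sum_i\hat h(X_i)^2+(\kappa'-C)H_{\hat m}\Big]\le n\|g-f^*\|_\mu^2+\kappa'H_m+C.$$
The bound on $Z'_h$ gives $n\,\mathbb E\|\hat h\|_\mu^2\le\mathbb E\big[3\sum_i\hat h(X_i)^2+CH_{\hat m}\big]+C$. The two inequalities together prove the lemma. ∎

### 3.5 Proof of Theorem 1

A ReLU architecture with $W$ parameters and $L$ layers has pseudo-dimension $O(WL\log W)$ (Bartlett et al. [2019]). A $[-1,1]$-valued class of pseudo-dimension $V\ge1$ has, on any $2n$ points, a $1/n$-net of size at most $(Cn^2)^V$ (Anthony and Bartlett [1999, Theorem 12.2]). So Lemma 5 applies to the classes $\mathcal G_w$, $w\le n$, with $H_w=Cw^2\log^4n$.

Apply Lemma 1(b) to the heavy annuli of $f^*$. By Lemma 3, we get a cover by light annuli with $m^2\le Cn'M_{n'}(\mu)\le Cn$. The width in Lemma 4 is therefore at most $n$ once $n$ exceeds a constant. Lemmas 4 and 5 give
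$$\mathbb E\|\hat g-f^*\|_\mu^2\le Cm^2\Big(\frac1{n'}+\frac{\log^4n}{n}\Big)\le C\Big(1+\frac{n'\log^4n}n\Big)M_{n'}(\mu).$$
For bounded $n$, the same conclusion follows from $|\hat g-f^*|\le2$ and $M_{n'}(\mu)\ge c/n'$.

It remains to bound the spikes in (1). Let $X_{n+1}\sim\mu$ be a test point. If a spike is nonzero at $X_{n+1}$, then the index $n+1$ belongs to every closest pair among $X_1,\dots,X_{n+1}$. At most two indices can have this property. By exchangeability, its probability is at most $2/(n+1)$.

At most one spike is nonzero at any point, and its height is at most $2+\max_i|\varepsilon_i|$. This bound is independent of the inputs. Hence
$$\mathbb E\|\hat f-\hat g\|_\mu^2\le\frac{C\log n}{n}\le\frac{Cn'\log n}{n}\,M_{n'}(\mu).\qquad∎$$

### 3.6 Proof of Theorem 2

From now on, constants may depend on $\mu$ and $B$.

**Upper bound.** Fix $f\in\mathcal F$. For $Q\in\mathcal Q_j$, let $P_Q$ be the projection of $f$ onto $\Pi$ for Lebesgue measure on $Q$. Let $a_Q$ be the largest value of $\sup_{Q'}|P_{Q'}-P_Q|$ over the children $Q'$ of $Q$. The Poincaré inequality, or Taylor's formula in the Hölder case, shows that $a=(a_Q)_{Q\in\mathcal Q_j}$ satisfies
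$$\|a\|_{\ell^\infty}\le C,\qquad\|a\|_{\ell^p}\le C2^{-j\gamma}.$$

Put $e(Q)=\int_Q(f-P_Q)^2d\mu$. By continuity, $P_Q(x)\to f(x)$ as $Q$ shrinks to $x$. Telescoping and the Cauchy–Schwarz inequality give
$$e(Q)\le C\sum_{i\ge0}(1+i)^2\sum_{Q'\in\mathcal Q_{j+i},\,Q'\subset Q}a_{Q'}^2\,\mu(Q').$$
For $0<t<1$ it follows that
$$\sum_Qe(Q)^t\le C\sum_j(1+j)^3\,\Sigma_j,\qquad\Sigma_j=\sum_{Q\in\mathcal Q_j}\big(a_Q^2\mu(Q)\big)^t.\tag{5}$$
If $1/t=1/q+2/u$, Hölder's inequality gives $\Sigma_j^{1/t}\le\|a\|_{\ell^u}^2\,2^{-j\tau(q)/q+o(j)}$.

- If $\gamma\ge0$, take $u=p$ and $q$ slightly above $q_0$. Then $t<1$ and $\tau(q)+2\gamma q>0$, so $\Sigma_j$ decays geometrically.
- If $\gamma<0$, take $q\ge1$ and $1<1/t<\Gamma(q)$. Then $u\ge p$, so $\|a\|_{\ell^u}^2\le C2^{2j\lambda/u}$. Also $2\lambda/u<\tau(q)/q$, so $\Sigma_j$ again decays geometrically.

If $\Lambda=1$, there is nothing to prove. Otherwise (5) is bounded uniformly in $f$, for values of $t$ arbitrarily close to $1/\Lambda$. So at most $Cn^t$ cubes have $e(Q)>1/n$. Splitting such cubes recursively, starting from $\mathcal D$, covers $\mathcal D$ by at most $Cn^t$ cubes with $e(Q)\le1/n$.

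Let $\mathcal G_m'$ consist of the functions given by a list of $m$ cubes covering $\mathcal D$, each carrying a polynomial of $\Pi$ bounded by $C$ on that cube. The value at $x$ is that of the first cube containing $x$, clipped to $[-1,1]$. Cubes cut out at most $n^C$ subsets of $2n$ points, and $\Pi$ is finite-dimensional. So Lemma 5 applies with $H_m=Cm\log n$, and gives $M_n(\mu)\le Cn^{t-1}\log n$.

**Lower bound.** Suppose that $N$ cubes of $\mathcal Q_j$ have mass at least $\theta$. Centre a bump $\psi_{\sqrt d\,2^{-j}}$ on each. It is at least $e^{-1/3}$ on its cube, and a fixed fraction of the bumps have disjoint supports. Give these the amplitude $\min(1,N^{-1/p}2^{-j\gamma})$. Lemma 2 yields
$$M_n(\mu)\ge cN\min\big\{1/n,\ \theta,\ \theta N^{-2/p}2^{-2j\gamma}\big\}.\tag{6}$$

For $q>0$, put $\alpha=\tau'(q)$ and $\varphi(q)=q\alpha-\tau(q)$. Weight the cubes of $\mathcal Q_j$ proportionally to $\mu(Q)^q$, and apply Markov's inequality to $\mu(Q)^{\pm\eta}$ with $\eta$ small. By differentiability of $\tau$, the weight concentrates on cubes of mass $2^{-j\alpha+o(j)}$. There are therefore at least $2^{j\varphi(q)-o(j)}$ such cubes.

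Let $0<\varphi'\le\varphi(q)$ and $\Delta=\alpha+2(\gamma+\varphi'/p)_+$. Use (6) with $N=2^{j\varphi'+o(j)}$ and $j=\lfloor\Delta^{-1}\log_2n\rfloor$. This gives
$$M_n(\mu)\ge n^{-1+\varphi'/\Delta-o(1)}.$$
In each choice below, $\Delta>0$. It suffices to reach $\Delta/\varphi'\le\Lambda$, possibly in the limit.

If $\gamma\ge0$, take $q=q_0$ and $\varphi'=\varphi(q_0)=q_0(\alpha+2\gamma)$. Then $\Delta/\varphi'=1/q_0+2/p=\Lambda$.

If $\gamma<0$ and $\nu\le\lambda$, take $q=1$ and $\varphi'=\nu$. Then $\Delta/\varphi'=1=\Gamma(1)$.

Finally, let $\gamma<0$ and $\nu>\lambda$. At $q=1$ we have $\varphi(q)>\lambda$ and $\tau(q)<2\lambda q/p$. Both functions are continuous. Increase $q$ until one of these inequalities becomes an equality.

- If $\tau(q)=2\lambda q/p$, take $\varphi'=\varphi(q)\ge\lambda$. Then $\Delta/\varphi'=1/q+2/p=\Gamma(q)$.
- If $\varphi(q)=\lambda$, take $\varphi'=\lambda$. Then $\Delta/\varphi'=\alpha/\lambda=1/q+\tau(q)/(\lambda q)=\Gamma(q)$.
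- If neither ever happens, take $\varphi'=\lambda$ and let $q\to\infty$. By concavity, $\tau'(q)$ and $\tau(q)/q$ have the same limit. Hence so do $\Delta/\varphi'=\tau'(q)/\lambda$ and $\Gamma(q)$. ∎

### 3.7 Proof of Corollary 1

(a) For a $\nu$-regular design, (6) holds with $N\asymp2^{j\nu}$ and $\theta\asymp2^{-j\nu}$. If $s\le0$, letting $j\to\infty$ gives $M_n(\mu)\ge c$.

If $s>0$, substitute $\tau(q)=\nu(q-1)$ in Theorem 2. We get $\Lambda=1+2s/\nu$ for $\gamma\ge0$, and $\Lambda=\min\{1+2s/\nu,\ \nu/\lambda\}$ for $\gamma<0$. This is (2). Both terms of (2) increase with $s/\nu=1/p+\gamma/\nu$, which gives the monotonicity in $\nu$.

(b) Strict concavity gives $\tau(q)<\nu(q-1)$ for $q\neq1$, and $\lim_{q\to\infty}\tau(q)/q<\nu$. If $\gamma>0$, the root $q_0$ is therefore strictly larger than in the regular case.

If $\gamma<0$, regard $\Gamma$ as a continuous function of $1/q\in[0,1]$. It is at most its regular counterpart. The latter has a unique maximiser, which lies in $[0,1)$ and at which the second term attains the minimum. At that point $\Gamma$ is strictly smaller, so its maximum is strictly smaller too. ∎

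## 4 Perspectives

We do not know whether a logarithmic loss is necessary when $\mu$ is unknown. Our constants depend on the ambient dimension, and we make no claim about the cost of computing $\hat g$. The spikes in (1) are added explicitly. Whether gradient training can reach an interpolant with the guarantee of Theorem 1 is open.

## References

M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

P. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 20, 2019.

P. Binev, A. Cohen, W. Dahmen, R. DeVore, and V. Temlyakov. Universal algorithms for learning theory, Part I. *JMLR*, 6, 2005.

M. Birman and M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik*, 73, 1967.

P. Callahan and S. R. Kosaraju. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. *J. ACM*, 42, 1995.

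E. Caron and S. Chrétien. Benign overfitting of fully connected deep nets: A Sobolev space viewpoint. In *ESANN*, 2021.

S. Chakraborty and P. Bartlett. A statistical analysis for supervised deep learning with exponential families for intrinsically low-dimensional data. arXiv:2412.09779, 2024.

M. Chen, H. Jiang, W. Liao, and T. Zhao. Nonparametric regression on low-dimensional manifolds using deep ReLU networks. arXiv:1908.01842, 2019.

J. Chhor, S. Sigalla, and A. Tsybakov. Benign overfitting and adaptive nonparametric regression. arXiv:2206.13347, 2022.

A. Cohen, R. DeVore, P. Petrushev, and H. Xu. Nonlinear approximation and the space $BV(\mathbb R^2)$. *Amer. J. Math.*, 121, 1999.

A. Goldenshluger and O. Lepski. On adaptive minimax density estimation on $\mathbb R^d$. *Probab. Theory Related Fields*, 159, 2014.

A. Grigor'yan, Y. Netrusov, and S.-T. Yau. Eigenvalues of elliptic operators and geometric applications. *Surveys in Differential Geometry*, IX, 2004.

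M. Haas, D. Holzmüller, U. von Luxburg, and I. Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. In *NeurIPS*, 2023.

A. Jonsson and H. Wallin. *Function Spaces on Subsets of $\mathbb R^n$*. Harwood, 1984.

K. Karhadkar, A. Sietsema, D. Needell, and G. Montúfar. Harmful overfitting in Sobolev spaces. arXiv:2602.00825, 2026.

M. Kesseböhmer and A. Niemann. Approximation order of Kolmogorov diameters via $L^q$-spectra and applications to polyharmonic operators. *J. Funct. Anal.*, 283, 2022.

M. Kohler and S. Langer. On the rate of convergence of fully connected deep neural network regression estimates. *Ann. Statist.*, 49, 2021.

H. Liu, J. Cheng, and W. Liao. Deep neural networks are adaptive to function regularity and data distribution in approximation and estimation. arXiv:2406.05320, 2024.

N. Mücke and I. Steinwart. Empirical risk minimization in the interpolating regime with application to neural network learning. arXiv:1905.10686, 2019.

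T. Nagler and S. Langer. Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539, 2026.

K. Naimark and M. Solomyak. The eigenvalue behaviour for the boundary value problems related to self-similar measures on $\mathbb R^d$. *Math. Res. Lett.*, 2, 1995.

R. Nakada and M. Imaizumi. Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. *JMLR*, 21, 2020.

S.-M. Ngai. A dimension result arising from the $L^q$-spectrum of a measure. *Proc. Amer. Math. Soc.*, 125, 1997.

R. Pathak, M. Wainwright, and L. Xiao. Noisy recovery from random linear observations: Sharp minimax rates under elliptical constraints. *Ann. Statist.*, 52, 2024.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.

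Z. Zhang, M. Chen, M. Wang, W. Liao, and T. Zhao. Effective Minkowski dimension of deep nonparametric regression. arXiv:2306.14859, 2023.
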